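# Clustering-Based LQR Without Coherency: Graph-Independent Guarantees for Uniformly Actuated Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control inversion, introduced by Xue and Chakrabortty, builds a linear quadratic regulator (LQR) from weighted averages over a few disjoint clusters. We ask whether the network must itself be clustered for this to work, and show that it need not be. Consider any connected undirected consensus network with $B=R=I$ and $Q=\sigma^2I$ in symmetric coordinates. Let $\kappa$ be the number of open-loop modes slower than $\sigma$. We construct at most $\kappa$ connected clusters, with nonnegative weights, for which control inversion is within an absolute constant factor of the full-order LQR cost under unit white noise at every node. The same controller is within a factor $O(\ln^2(2\kappa))$ from every initial state. No spectral gap is assumed, and neither factor depends on the network's size or weights. Examples show that the second factor cannot be reduced below order $\ln\kappa/\ln\ln\kappa$, and that both guarantees fail if the projection weights are fixed to the consensus vector.

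## I. Introduction

An optimal regulator for a large network generally requires every node to communicate with every other node. The *control inversion* method of Xue and Chakrabortty [1] avoids this by aggregation. It compresses the model with a projection $P$ whose rows are supported on disjoint clusters, solves the small Riccati equation, and lifts the solution back to the network. One coordinator per cluster suffices to implement the result.

In [1], and in the related design [2], $P$ is chosen to reduce an error bound that involves a Gramian. The low-rank approximations there are justified by a spectral gap, such as arises in networks made of weakly connected coherent areas [3]. These results do not say whether a good $P$ exists on an arbitrary graph.

This paper asks how much control inversion must lose on the worst graph when it is given one cluster per slow mode. Two requirements compete. The rows of $P$ must detect every slow mode. They must also vary slowly along edges, since otherwise the compressed model appears well damped and the Riccati equation returns almost no gain. But slowly varying rows with disjoint supports must fade out between clusters, and a slow mode can hide where they fade.

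We show that both requirements can be met on every connected undirected consensus network with uniform actuation and cost. With $\kappa$ denoting the number of slow modes, the results are as follows.

1. With at most $\kappa$ clusters, the cost under unit white noise at every node is within an absolute constant factor of the optimum. The cost from every initial state is within a factor $O(\ln^2(2\kappa))$.
2. For every $q\ge1$, at most $2q$ clusters match the white-noise cost of every static feedback of rank $q$, up to an absolute constant factor.
3. On suitable hypercubes, every choice of $\kappa$ clusters and weights loses a factor of order $\ln\kappa/\ln\ln\kappa$ from some initial state, whatever the coordinators compute.
4. If the weights are fixed to the consensus vector, as in the cluster-design experiments of [1], the loss is unbounded even for $\kappa\le2$.

The constants in our upper bounds are large and have not been optimized.

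Clustering-based model reduction, surveyed in [4], provides error bounds for a given partition. The closest existence results come from spectral graph theory. Lee, Oveis Gharan and Trevisan [5] showed that $k$ small Laplacian eigenvalues yield $k$ disjointly supported vectors of low energy. Higher-order Cheeger inequalities with logarithmic loss appear in [5], [6], and Li [7] recently obtained the sharp form with exactly $k$ sets. These statements address slow variation but not detection. For example, on a long cycle with $\kappa$ slow modes, $\kappa$ low-energy bumps fit into one half. The other half then keeps a mode whose rate is too small by a factor of order $\kappa^2$.

Oveis Gharan and Trevisan [8] control both the inside and the outside conductance of a partition by local search. Their losses are polynomial in the number of parts, and they use indicator vectors, which Proposition V.2 shows to be insufficient here. Smoothed aggregation [9] lowers the energy of indicator vectors, but gives up the disjoint supports that control inversion requires.

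Our proofs adapt several known ideas: logarithmic charging of repeated cuts [10], level-set summation [11], the angular geometry of spectral embeddings [5], the tensor-power argument behind the Welch bound [12], and Lipschitz partitions of unity [13]. The main new ingredient is a potential whose reward for a cluster increases as its share of the slow eigenspace decreases.

Section II states the problem and Section III gives the design. Section IV contains the guarantees, Section V the lower bounds, and Section VI concludes. Longer proofs are in the Appendix.

**Notation.** The symbols $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $F_j$ for row $j$ of a matrix $F$. Maxima and minima of vectors are entrywise, and $v^\pm=\max(\pm v,0)$.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $n$ nodes, node weights $m_j>0$ and edge weights $a_{jl}>0$. Put $M=\operatorname{diag}(m_j)$. For scalar or vector node values $z_j$, define the *energy*
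$$\mathcal D(z)=\sum_{jl\in\mathcal E}a_{jl}\|z_j-z_l\|^2 .$$
Let $\mathcal D_S$ be the same sum over edges with both ends in $S$.

As in [1, Appendix A], we use the symmetric coordinates $x=M^{1/2}z$. The symmetric matrix $L$ is defined by $x^TLx=\mathcal D(z)$.

**Assumption II.1.** The graph is undirected and connected. For some $\sigma>0$, the dynamics and cost are
$$\dot x=-Lx+u,\qquad \int_0^\infty\big(\sigma^2\|x\|^2+\|u\|^2\big)\,dt. \tag{1}$$

This assumption holds throughout. It is the setting of the simulations with $Q_1$ in [1].

Write the eigenvalues of $L$ as $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and set $\lambda_{n+1}=\infty$. The kernel of $L$ is spanned by the *consensus vector* $\bar v=M^{1/2}\mathbf 1$.

A stabilizing feedback $u=-Kx$ has cost $x_0^TJ_Kx_0$ from the initial state $x_0$, where
$$(L+K)^TJ_K+J_K(L+K)=\sigma^2I+K^TK. \tag{2}$$
Its steady-state cost under independent unit white noise at every node is $\operatorname{tr}J_K$. The optimal gain and the optimal cost matrix both equal
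$$X=\varphi(L),\qquad \varphi(t)=\sqrt{t^2+\sigma^2}-t.$$
The function $\varphi$ is decreasing and satisfies
$$\frac{\sigma^2}{2t+\sigma}\le\varphi(t)\le\min\Big\{\sigma,\frac{\sigma^2}{2t}\Big\}. \tag{3}$$
The optimal closed loop decays at rate $\sigma$. We therefore call a mode *slow* if $\lambda_d<\sigma$, and let $\kappa\ge1$ be the number of slow modes.

### A. Control Inversion

**Definition II.2 ([1]).** Let $\mathcal I_1,\mathcal I_2,\dots$ partition $\mathcal V$, and let $w\in\mathbb R^n$ have a nonzero restriction $w_{\mathcal I_i}$ to each part. The associated *clustering projection* has entries $P_{ij}=w_j/\|w_{\mathcal I_i}\|$ for $j\in\mathcal I_i$, and zero otherwise.

Since $PP^T=I$, the reduced Riccati equation of [1] has solution $\varphi(PLP^T)$. Control inversion thus applies
$$u=-\hat Xx,\qquad \hat X=P^T\varphi(PLP^T)P.$$
Put $\hat L=L+\hat X$, with eigenvalues $\hat\lambda_1\le\dots\le\hat\lambda_n$, and put $\hat J=J_{\hat X}$.

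If $P\bar v\ne0$, then $\hat L\succ0$. In that case $\hat J=\int_0^\infty e^{-\hat Lt}(\sigma^2I+\hat X^2)e^{-\hat Lt}dt$, and $0\preceq\hat X\preceq\sigma I$ gives
$$\tfrac12\sigma^2\hat L^{-1}\preceq\hat J\preceq\sigma^2\hat L^{-1}. \tag{4}$$

### B. Problem Statement

**Main problem:** Given $1\le r\le\kappa$, choose at most $r$ clusters and their weights so that $\hat J$ is comparable to the cost of unstructured feedback, uniformly over all networks.

Our criterion is the LQR cost itself, whereas [1] minimizes a bound on a model-matching error.

**Solution strategy:** By (4), it suffices to bound the eigenvalues of $\hat L$ from below. We choose clusters and weights together by maximizing a potential. If too many closed-loop modes remained slow, they would show how to increase the potential by inserting or splitting a cluster.

## III. Joint Design of Clusters and Weights

### A. The Potential

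Fix $1\le r\le\kappa$, and set
$$\nu=\min\{\sigma,\lambda_{r+1}\},\qquad \mu=\nu/5.$$
Let $\Pi$ be the orthogonal projection onto the eigenvectors of $L$ with eigenvalue below $\nu$. Its rank is at most $r$, and its image contains $\bar v$. Hence the numbers $\ell_j=\Pi_{jj}$ are positive and sum to at most $r$.

A *profile* is a nonzero vector $y\in[0,1]^n$. Its *mass* and *leverage* are
$$m(y)=\sum_jm_jy_j^2,\qquad \ell(y)=\sum_j\ell_jy_j^2\le r.$$
Define
$$\vartheta(t)=\frac14\int_t^\infty\frac{d\tau}{(1+|\tau|)^{3/2}},\qquad
\theta(s)=1+\frac12\vartheta(\ln s)+\frac12\vartheta\Big(\frac{\ln s}{\ln(2r)}\Big),$$
with $\theta(0)=2$. The function $\theta$ is continuous and strictly decreasing, with values in $[1,2]$.

**Definition III.1.** An *optimal family* is a family of profiles $y^1,y^2,\dots$ with disjoint supports $S_1,S_2,\dots$ that maximizes
$$\Psi=\sum_i\psi(y^i),\qquad \psi(y)=\mu\,\theta(\ell(y))\,m(y)-\mathcal D(y). \tag{5}$$
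The number of profiles is not constrained.

After padding with zero vectors, the families form a compact set of $n$-tuples, so an optimal family exists. It is nonempty because $\psi(\mathbf 1)>0$.

Take $w=M^{1/2}\sum_iy^i$. Extend the supports to a partition by repeatedly adding an unassigned node to an adjacent part. The resulting clustering projection has rows
$$P_i=(M^{1/2}y^i)^T/\sqrt{m(y^i)}. \tag{6}$$
These rows are nonnegative, so $P\bar v\neq0$.

### B. Properties of an Optimal Family

The first lemma shows that the cluster budget is met automatically and that the Riccati gain is large enough.

**Lemma III.2.** An optimal family has at most $r$ members, its clusters are connected, and $\hat X\succeq\mu P^TP$.

*Proof.* No profile has $\psi<0$, since it could be deleted. Thus $\mathcal D(y^i)\le2\mu\,m(y^i)$. At most two profiles meet any edge, so
$$\mathcal D\Big(\sum_ic_iy^i\Big)\le2\sum_ic_i^2\mathcal D(y^i)$$
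for all real $c_i$. Hence $PLP^T\preceq4\mu I$. Since $4\mu<\lambda_{r+1}$, the Courant–Fischer theorem allows at most $r$ rows. Since $\sigma\ge5\mu$, we also have $\varphi(4\mu)\ge(\sqrt{41}-4)\mu\ge\mu$.

Separating a disconnected support into its components would preserve total mass and energy, and would strictly increase $\theta$ on each piece. Thus the supports are connected, and so are the clusters. ∎

The next lemma shows that no vector of low energy can hide where the profiles fade out.

**Lemma III.3.** For an optimal family, let $Y=\operatorname{diag}(\sum_iy^i)$. Every $x\in\mathbb R^n$ satisfies
$$\|x\|^2\le32\|Yx\|^2+48\,x^TLx/\mu .$$

The third lemma shows that no vector of low energy can concentrate on a part of a cluster with much smaller leverage.

**Lemma III.4.** Let $y$ belong to an optimal family and have support $S$. Let $f\in\mathbb R^n$ be nonnegative, and suppose that
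$$\theta\Big(\sum_{j:f_j>0}\ell_jy_j^2\Big)\ge\theta(\ell(y))+\gamma$$
for some $\gamma>0$. Then
$$\sum_jm_jy_j^2f_j^2\le\frac{200}{\gamma^2\mu}\,\mathcal D_S(f).$$

### C. Localization of Low-Energy Subspaces

To apply Lemma III.4 to clusters of large leverage, we cut a low-energy subspace into pieces of small leverage. The loss below depends on the ratio $r/d$ rather than on $r$. This is what makes a constant-factor guarantee possible.

**Lemma III.5.** Let $F\in\mathbb R^{n\times d}$, $1\le d\le r$, satisfy $F^TF=I$ and $\operatorname{tr}(F^TLF)\le\epsilon\mu d$. Put
$$\Lambda=\ln(2r/d),\qquad T=2\cdot10^9(r/d)^2.$$
There are at most $10^6r$ nonnegative vectors $f^\omega\in\mathbb R^n$ such that:

1. each satisfies $\sum_{j:f^\omega_j>0}\ell_j\le T$;
2. $\sum_\omega\mathcal D(f^\omega)\le C\Lambda^2\epsilon\mu d$;
3. the numbers $e_j=\|F_j\|^2-m_j\sum_\omega(f^\omega_j)^2$ are nonnegative, and $\sum_je_j\le(0.004+C\sqrt{\Lambda\epsilon})\,d$.

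## IV. Closed-Loop Guarantees

### A. Closed-Loop Poles

**Theorem IV.1.** Under Assumption II.1, let $1\le r\le\kappa$, and let $P$ be obtained from an optimal family by (6). Then $P$ has at most $r$ clusters, all connected, and
$$\hat\lambda_d\ \ge\ \frac{c\,\min\{\sigma,\lambda_{r+1}\}}{\min\{\ln^2(2r),\ \ln^3(2r/d)\}},\qquad d=1,\dots,r. \tag{7}$$

The numerator is the natural limit. Every projection with $r$ orthonormal rows, structured or not, has $\hat\lambda_1\le\min\{\sigma,\lambda_{r+1}\}$, because $\hat X\preceq\sigma I$ and $\operatorname{rank}\hat X\le r$. By (7), no pole falls short of this limit by more than a factor $C\ln^2(2r)$. Moreover, at most $2r\exp(-ct^{1/3})$ poles fall short by a factor $t>1$.

### B. LQR Cost

**Theorem IV.2.** Under Assumption II.1, the design of Theorem IV.1 has the following properties.

(a) For $r=\kappa$,
$$\operatorname{tr}\hat J\le C\operatorname{tr}X\qquad\text{and}\qquad \hat J\preceq C\ln^2(2\kappa)\,X.$$

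(b) For an integer $q\ge1$ and $r=\min\{2q,\kappa\}$, every stabilizing $K$ of rank at most $q$ satisfies
$$\operatorname{tr}\hat J\le C\operatorname{tr}J_K.$$

*Proof.* We have $\sum_{d\le r}\ln^3(2r/d)\le r\int_0^1\ln^3(2/t)\,dt\le Cr$. Together with (4), (7) and $\hat\lambda_d\ge\lambda_d$, this gives
$$\operatorname{tr}\hat J\le\sigma^2\Big(\frac{Cr}{\nu}+\sum_{d>r}\frac1{\lambda_d}\Big). \tag{8}$$

(a) Here $\nu=\sigma$. By (3),
$$\operatorname{tr}X\ge\frac{\sigma^2}3\Big(\frac\kappa\sigma+\sum_{d>\kappa}\frac1{\lambda_d}\Big),$$
which proves the first claim. For the second, $L\preceq\hat L$ implies $L+\sigma I\preceq(1+\sigma/\hat\lambda_1)\hat L$. Therefore
$$\hat J\preceq\sigma^2(1+\sigma/\hat\lambda_1)(L+\sigma I)^{-1}\preceq2(1+\sigma/\hat\lambda_1)X,$$
and (7) applies.

(b) If $r=\kappa$, use (a) and $X\preceq J_K$. Otherwise $r=2q<\kappa$ and $\nu=\lambda_{r+1}$. Let $V$ have $n-q$ orthonormal columns in $\ker K$. Equation (2) gives
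$$V^T(LJ_K+J_KL)V=\sigma^2I.$$
In particular, $LV$ is injective. Put $W=(V^TL^2V)^{-1/2}$, so that $LVW$ has orthonormal columns. Then
$$\sigma^2\operatorname{tr}W=2\operatorname{tr}(J_KLVWV^T)\le2\operatorname{tr}J_K.$$
By interlacing,
$$\operatorname{tr}W\ge\sum_{d>q}\frac1{\lambda_d}\ge\frac q\nu+\sum_{d>r}\frac1{\lambda_d}.$$
Comparison with (8) finishes the proof. ∎

The matrix inequality in (a) also bounds $\operatorname{tr}(B_d^T\hat JB_d)$ for every disturbance matrix $B_d$. The design does not need to know where disturbances enter.

*Remark 1.* Suppose only that $\sigma^2I\preceq Q\preceq\chi\sigma^2I$, and use the same $P$. Monotonicity of the Riccati solution in $Q$ gives $\mu P^TP\preceq\hat X\preceq\sqrt\chi\,\sigma I$. The proof of (7) uses only the lower bound, and the upper bound in (4) is multiplied by $\chi$. Hence Theorem IV.2 holds with $C$ replaced by $C\chi$.

### C. Computation

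Global maximization of (5) is unnecessary, because the proof of (7) tests optimality against an explicit list of moves. Let $m_{\min}=\min_jm_j$, and let $c_0$ be a sufficiently small absolute constant.

**Algorithm 1: Local search for $P$**

1. Start with the single profile $\mathbf 1$.
2. Form $P$ and compute the $r$ lowest eigenvectors of $\hat L$.
3. For $d=1,\dots,r$, list the insertions and splits (Appendix A) behind each use of Lemmas III.3 and III.4 in Appendix E. Keep those whose level $t_p$ satisfies $c_0/(r^3\operatorname{tr}M)\le t_p^2\le16/m_{\min}$.
4. If no listed move increases $\Psi$ by more than $c_0\mu m_{\min}/r^3$, return $P$.
5. Otherwise perform such a move, separate the supports into connected components, delete profiles with $\psi<0$, and return to step 2.

**Proposition IV.3.** In exact arithmetic, Algorithm 1 stops after at most $Cr^3\operatorname{tr}M/m_{\min}$ moves. Its output satisfies the conclusions of Theorems IV.1 and IV.2, with different absolute constants.

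For node weights of bounded ratio, this is $O(r^3n)$ moves, whatever the edge weights. We do not claim that the search is faster than solving the full Riccati equation.

## V. Examples Showing the Limits

### A. The Worst-Case Factor Must Grow

The first example applies to every control law that broadcasts one scalar per cluster through fixed weights.

**Proposition V.1.** Let $p\ge2$ be an integer. Take the hypercube of dimension $p^4$ with unit node weights, edge weights $1/2$, and $\sigma=p$. For every clustering projection $P$ with $r\le\frac12e^{p^2/4}$ rows, there is a unit initial state $x_0$ from which every input with $u(t)\in\operatorname{im}P^T$ costs at least $\frac p3\,x_0^TXx_0$.

Here the eigenvalue $j$ has multiplicity $\binom{p^4}{j}$, so $p^4<\kappa\le p^{4p}$. Consequently $p\ge\ln\kappa/(4\ln\ln\kappa)$. For large $p$, the permitted number of clusters exceeds any fixed power of $\kappa$.

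*Proof.* We begin with the standard proof of the level-one inequality; see [14]. The normalized coordinate functions $\xi^1,\dots,\xi^{p^4}$ are orthonormal eigenvectors of $L$ with eigenvalue 1. Let $\pi_i$ be the fraction of nodes in $\mathcal I_i$. By Cauchy–Schwarz,
$$\sum_j(P_i\xi^j)^2\le\pi_i\,\mathbb E[Z^2\mid\mathcal I_i],$$
where the node is uniformly random and $Z$ is some unit-variance linear combination of its sign coordinates.

For an independent standard Gaussian $g$, we have $\mathbb Ee^{Z^2/4}=\mathbb Ee^{gZ/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2$. Jensen's inequality now gives
$$\sum_j\|P\xi^j\|^2\le4\sum_i\pi_i\ln(\sqrt2/\pi_i)\le4\ln(\sqrt2\,r)\le p^2.$$
Choose $x_0=\xi^j$ with $\|Px_0\|\le1/p$.

The scalar $\zeta=x_0^Tx$ obeys $\dot\zeta=-\zeta+v$, with $\zeta(0)=1$ and $|v|\le\|u\|/p$. By the scalar LQR solution, the cost is at least
$$p^2\int_0^\infty(\zeta^2+v^2)\,dt\ge(\sqrt2-1)p^2.$$
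On the other hand, $x_0^TXx_0\le p$. ∎

### B. The Weights Must Be Designed

**Proposition V.2.** For all $n\ge3$ and $1\le r\le n$, there are a weighted $n$-node path and a value of $\sigma$, with $\kappa\le2$, such that every clustering projection with $w=\bar v$ and at most $r$ rows satisfies
$$\operatorname{tr}\hat J\ge\tfrac1{15}\sqrt{n/r}\ \operatorname{tr}X.$$

*Proof.* Give the edges and interior nodes weight 1, and the two end nodes weight $H=n\sqrt{n/r}$. Put $\sigma=4/n^2$. Interlacing with the interior principal submatrix gives
$$\lambda_{d+2}\ge4\sin^2\frac{\pi d}{2(n-1)}\ge\sigma d^2,\qquad 1\le d\le n-2.$$
Thus $\kappa\le2$, and (3) gives $\operatorname{tr}X\le(2+\pi^2/12)\sigma\le3\sigma$.

Let $M^{1/2}z\in\operatorname{im}P^T$ be orthogonal to $\bar v$. Then $z$ takes at most $r$ values. Put $b=\max z-\min z$. Every gap between consecutive values is crossed by an edge, so $\mathcal D(z)\ge b^2/r$. Since $z$ has weighted mean zero, $\sum_jm_jz_j^2\le b^2\operatorname{tr}M/4\le3Hb^2/4$. Hence $PLP^T$ is at least $4/(3rH)$ on the orthogonal complement of its null vector $P\bar v$.

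Now let $z$ increase linearly from $-1$ to $1$, and put $x=M^{1/2}z$. Then $x\perp\bar v$, and so $Px\perp P\bar v$. By (3),
$$\hat\lambda_1\le\frac{x^T\hat Lx}{\|x\|^2}\le\frac4{nH}+\frac{3\sigma^2rH}8=\frac52\,\sigma\sqrt{r/n}.$$
Finally, (4) gives $\operatorname{tr}\hat J\ge\sigma^2/(2\hat\lambda_1)\ge\frac\sigma5\sqrt{n/r}$. ∎

On the same paths, Theorem IV.2 achieves a constant factor with at most two clusters.

## VI. Conclusion

On undirected consensus networks with uniform actuation and cost, control inversion needs no coherent areas. One cluster per slow mode gives a constant factor for white noise at every node and a polylogarithmic factor for every initial state, provided that the weights are designed together with the clusters. The best worst-case factor lies between orders $\ln\kappa/\ln\ln\kappa$ and $\ln^2\kappa$, and we have not closed this gap. Partial actuation, directed graphs and practical constants are not addressed here.

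## Appendix: Proofs

### A. Insertions and Splits

Fix a nonnegative vector $f$ and a ratio $\beta>1$, and put $t_p=\beta^p$ for $p\in\mathbb Z$. The *ramp* $g_p$ equals $-1$ where $f_j\le t_{p-1}$, equals $1$ where $f_j\ge t_p$, and is affine in $f_j$ in between. A ramp $g=g_p$ defines two moves at level $t_p$:

- An *insertion* replaces every $y^i$ by $\min(y^i,g^-)$ and adds the profile $g^+$.
- A *split* replaces one profile $y$, with support $S$, by $y'=\min(y,g^+)$ and $y''=\min(y,g^-)$.

Zero vectors are dropped. Both moves keep the supports disjoint.

We claim that an insertion increases the total energy by at most $\mathcal D(g)$, and a split by at most $\mathcal D_S(g)$. Fix an edge, and write $\nabla v$ for the difference of $v$ across it. For every $v$,
$$(\nabla v^+)^2+(\nabla v^-)^2\le(\nabla v)^2. \tag{9}$$
If a profile vanishes at an end of the edge, neither move increases its contribution. At most one profile $y$ is positive at both ends.

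For an insertion, $|\nabla\min(y,g^-)|\le\max\{|\nabla y|,|\nabla g^-|\}$, and (9) applied to $g$ proves the claim. For a split, $y'$ and $y''$ are the positive and negative parts of $v=\max(-y,\min(g,y))$. Since $|\nabla v|\le\max\{|\nabla y|,|\nabla g|\}$, the claim again follows from (9).

On every edge, $\sum_p(t_p-t_{p-1})|\nabla g_p|=2|\nabla f|$. Hence, for every node set $S$,
$$\sum_pt_p^2\,\mathcal D_S(g_p)\le\frac{4\,\mathcal D_S(f)}{(1-1/\beta)^2}. \tag{10}$$

Below, $\Delta_p$ is the increase in $\Psi$ produced by the move at level $t_p$, and
$$\mathcal R=\mu^{-1}\sum_pt_p^2\Delta_p.$$
For an optimal family, $\mathcal R\le0$. We keep this term for use in Appendix F.

### B. Proof of Lemma III.3

Use insertions with $f=|M^{-1/2}x|$ and $\beta=2$. Truncating a profile cannot decrease its value of $\theta$, and $1\le\theta\le2$. Therefore
$$\Delta_p\ge\mu\sum_{j:f_j\ge t_p}m_j-2\mu\sum_{j:f_j>t_{p-1}}m_jY_{jj}^2-\mathcal D(g_p).$$
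Multiply by $t_p^2/\mu$ and sum over $p$. For $s\ge0$,
$$\sum_{p:\,t_p\le s}t_p^2\ge\frac{s^2}3,\qquad\sum_{p:\,t_{p-1}<s}t_p^2\le\frac{16s^2}3.$$
With (10) and $\mathcal D(f)\le x^TLx$, this yields
$$\|x\|^2\le32\|Yx\|^2+48\,x^TLx/\mu+3\mathcal R. \tag{11}$$
∎

### C. Proof of Lemma III.4

The hypothesis forces $\gamma\le1$. Use splits of $y$ with $\beta^2=1+\gamma/4$, so that $1-1/\beta\ge\gamma/10$. Put
$$N_p=\sum_{j:f_j\ge t_p}m_jy_j^2,\qquad\Sigma=\sum_pt_p^2N_p<\infty,\qquad\theta_0=\theta(\ell(y)).$$

At level $t_p$, the piece $y'$ has mass at least $N_p$. It is supported where $f>0$, so $\theta(\ell(y'))\ge\theta_0+\gamma$. The piece $y''$ has mass at least $m(y)-N_{p-1}$, and $\theta(\ell(y''))\ge\theta_0$. Since $\theta_0\le2$,
$$\Delta_p\ge\mu\big[\gamma N_p-2(N_{p-1}-N_p)\big]-\mathcal D_S(g_p).$$

Multiply by $t_p^2/\mu$ and sum. Using $\sum_pt_p^2N_{p-1}=\beta^2\Sigma$ and (10), we obtain
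$$\frac\gamma2\Sigma\le\frac{400}{\gamma^2\mu}\mathcal D_S(f)+\mathcal R.$$
Also $\sum_{p:\,t_p\le s}t_p^2\ge s^2/(\beta^2-1)=4s^2/\gamma$. Hence
$$\sum_jm_jy_j^2f_j^2\le\frac\gamma4\Sigma\le\frac{200}{\gamma^2\mu}\mathcal D_S(f)+\frac{\mathcal R}2. \tag{12}$$
∎

### D. Proof of Lemma III.5

Put $b_j=\|F_j\|^2$ and $Z=M^{-1/2}F$. Then $\sum_jb_j=d$ and $\mathcal D(Z)\le\epsilon\mu d$. Every vector constructed below is set to zero at nodes with $b_j=0$.

For the other nodes, define points of the Euclidean space $\mathbb R^{d\times d}$ and their distances by
$$q_j=\frac{F_j^TF_j}{\sqrt2\,b_j},\qquad\rho_{jl}=\|q_j-q_l\|_F.$$
Thus $\rho_{jl}$ is the sine of the angle between $F_j$ and $F_l$. The *weight* of a set of nodes is the sum of its $b_j$, and balls are closed. From $F^TF=I$ we get
$$\sum_lb_l(1-\rho_{jl}^2)=1. \tag{13}$$
In particular, a ball of radius $0.7$ around a node has weight at most 2.

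*1) Few nodes lie in sparse balls.* Put $\delta=10^{-6}d/r$. Call a node *sparse* if its ball of radius $0.1$ has weight below $\delta$.

Let $k=1+\lceil100\ln(1/\delta)\rceil\le C\Lambda$, and let $G$ have rows $G_j=F_j^{\otimes k}/\|F_j\|^{k-1}$. Then $\|G\|_F^2=d$. If $Z_j$ and $Z_l$ have cosine $t$, the corresponding rows of $M^{-1/2}G$ have squared distance
$$(\|Z_j\|-\|Z_l\|)^2+2\|Z_j\|\|Z_l\|(1-t^k)\le k\|Z_j-Z_l\|^2,$$
because $1-t^k\le k(1-t)$ on $[-1,1]$. Consequently,
$$\|(I-\Pi)G\|_F^2\le\operatorname{tr}(G^TLG)/\nu\le k\epsilon d.$$

For a sparse node $j$, (13) gives
$$\sum_l(GG^T)_{jl}^2=b_j\sum_lb_l(1-\rho_{jl}^2)^k\le b_j(\delta+0.99^{k-1})\le2\delta b_j.$$
Let $E$ be the diagonal projection onto the sparse nodes. Inserting $I=\Pi+(I-\Pi)$, we bound their total weight by
$$\begin{aligned}
\operatorname{tr}(EGG^T)&\le\|EGG^T\|_F\|\Pi\|_F+\|G\|_F\|(I-\Pi)G\|_F\\
&\le\sqrt{2\delta dr}+d\sqrt{k\epsilon}\ \le\ (0.002+C\sqrt{\Lambda\epsilon})\,d.
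\end{aligned}\tag{14}$$

*2) A partition of unity.* Choose a maximal set $\Omega$ of nonsparse nodes with pairwise distances above $0.2$. Their balls of radius $0.1$ are disjoint, so $|\Omega|\le d/\delta=10^6r$.

Any point $q\in\mathbb R^{d\times d}$ is within distance $0.3$ of at most $N=2/\delta$ members of $\Omega$. Indeed, the balls of radius $0.1$ around those members all lie within distance $0.7$ of any one of them.

Put $\alpha=10\ln(1+\sqrt N)\le C\Lambda$. Define $h(q)\in\mathbb R^\Omega$ and $\phi(q)\in\mathbb R^\Omega$ by
$$h_\omega(q)=\exp\big(\alpha\,(0.3-\|q-q_\omega\|_F)^+\big)-1,\qquad
\phi(q)=\frac{h(q)}{\max\{\sqrt N,\|h(q)\|\}}.$$
Then $\|\phi\|\le1$. Equality holds at every nonsparse node, since such a node is within distance $0.2$ of $\Omega$.

Along any unit-speed segment, almost everywhere, at most $N$ components of $h$ have nonzero derivative, and $|h_\omega'|\le\alpha(1+h_\omega)$. Thus $\|h'\|\le\alpha(\sqrt N+\|h\|)$, and
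$$\|\phi'\|\le\frac{\|h'\|}{\max\{\sqrt N,\|h\|\}}\le2\alpha.$$
So $\phi$ is $2\alpha$-Lipschitz.

Set $f_j^\omega=\|Z_j\|\phi_\omega(q_j)$. The number $\|Z_j\|\rho_{jl}$ is the distance from $Z_j$ to the line through $Z_l$, so it is at most $\|Z_j-Z_l\|$. It follows that
$$\big\|\,\|Z_j\|\phi(q_j)-\|Z_l\|\phi(q_l)\big\|\le(1+2\alpha)\|Z_j-Z_l\|.$$
The same bound is immediate if one row is zero. This proves property 2.

*3) Removing pieces of large leverage.* Each node lies in the support of at most $N$ of the vectors $f^\omega$. Since $\sum_j\ell_j\le r$, at most $Nr/T=0.001d$ of them violate property 1. Discard these.

By (13), each discarded vector has $\sum_jm_j(f^\omega_j)^2\le2$. Before discarding, $0\le e_j\le b_j$ everywhere and $e_j=0$ at nonsparse nodes. Property 3 now follows from (14). ∎

### E. Proof of Theorem IV.1

Lemma III.2 gives the claims about the clusters. Fix $d\le r$ and put $\epsilon=\hat\lambda_d/\mu$. Let the columns of $F$ be orthonormal eigenvectors of $\hat L$ for its $d$ smallest eigenvalues. Since $\hat X\succeq\mu P^TP$, each column $x$ satisfies
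$$x^TLx\le\epsilon\mu,\qquad\|Px\|^2\le\epsilon,\qquad\|(I-\Pi)x\|^2\le\epsilon. \tag{15}$$

Take $\Lambda$ and $T$ from Lemma III.5, and note that $\ln2\le\Lambda\le\ln T\le C\Lambda$. Call a profile *light* if its leverage is below $1/T$, *heavy* if it is above $T^2$, and *intermediate* otherwise. Write $Y=Y_{\rm l}+Y_{\rm i}+Y_{\rm h}$ accordingly. Lemma III.3, applied to each column, gives
$$\|Y_{\rm l}F\|_F^2+\|Y_{\rm i}F\|_F^2+\|Y_{\rm h}F\|_F^2\ge\frac{1-48\epsilon}{32}\,d. \tag{16}$$
We bound the three terms from above.

*1) Light profiles.* There are at most $r$ of them, so $\|Y_{\rm l}\Pi\|_F^2\le r/T$. By (15),
$$\|Y_{\rm l}F\|_F^2\le2r/T+2\epsilon d\le(0.001+2\epsilon)\,d. \tag{17}$$

*2) Intermediate profiles.* Put
$$\gamma_1=\min_{1/T\le s\le T^2}\big[\theta(s/2)-\theta(s)\big].$$
In this range, $|\ln s|\le C\Lambda\le C\ln(2r)$. The two nonconstant terms of $\theta$ therefore give, respectively,
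$$\gamma_1\ge c\Lambda^{-3/2}\qquad\text{and}\qquad\gamma_1\ge c/\ln(2r). \tag{18}$$

Fix a column $x=M^{1/2}z$. For each intermediate profile $y^i$, let $c_i$ be a median of the values $z_j$ under the weights $\ell_j(y^i_j)^2$. Each of the sets $\{z>c_i\}$ and $\{z<c_i\}$ carries at most half the leverage of $y^i$. Apply Lemma III.4 to $(z-c_i)^+$ and $(z-c_i)^-$, and add using (9):
$$\sum_jm_j(y^i_j)^2(z_j-c_i)^2\le\frac{200}{\gamma_1^2\mu}\mathcal D_{S_i}(z).$$
The supports are disjoint, and $M^{1/2}\sum_ic_iy^i\in\operatorname{im}P^T$. Summing over the intermediate profiles therefore gives
$$\|(I-P^TP)Y_{\rm i}x\|^2\le200\epsilon/\gamma_1^2.$$
Since $0\preceq Y_{\rm i}\preceq I$,
$$\|Y_{\rm i}x\|^2\le x^TY_{\rm i}x=(Px)^TPY_{\rm i}x+x^T(I-P^TP)Y_{\rm i}x\le\sqrt\epsilon+\frac{\sqrt{200\epsilon}}{\gamma_1}.$$
Hence
$$\|Y_{\rm i}F\|_F^2\le16\,d\sqrt\epsilon/\gamma_1. \tag{19}$$

*3) Heavy profiles.* Put $\gamma_2=\theta(T)-\theta(T^2)$. Then
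$$\gamma_2\ge\tfrac14\big[(1+\ln T)^{-1/2}-(1+2\ln T)^{-1/2}\big]\ge c\Lambda^{-1/2}.$$
Take the vectors $f^\omega$ of Lemma III.5. By property 1, Lemma III.4 applies with $\gamma=\gamma_2$ to every heavy profile and every $f^\omega$. Properties 2 and 3 give
$$\begin{aligned}
\|Y_{\rm h}F\|_F^2&\le\sum_je_j+\frac{200}{\gamma_2^2\mu}\sum_\omega\mathcal D(f^\omega)\\
&\le\big(0.004+C\sqrt{\Lambda\epsilon}+C\Lambda^3\epsilon\big)\,d.
\end{aligned}\tag{20}$$

*4) Conclusion.* Insert (17), (19) and (20) into (16), and use the first bound in (18):
$$\tfrac1{32}-0.005\le C\big(\sqrt{\Lambda^3\epsilon}+\Lambda^3\epsilon\big). \tag{21}$$
Thus $\hat\lambda_d\ge c\mu/\ln^3(2r/d)$.

For $d=1$ we have $T^2>r$, so there are no heavy profiles. The second bound in (18) then gives
$$\tfrac1{32}-0.001\le4\epsilon+C\sqrt\epsilon\,\ln(2r). \tag{22}$$
Thus $\hat\lambda_1\ge c\mu/\ln^2(2r)$. Since $\hat\lambda_d\ge\hat\lambda_1$ and $\mu=\nu/5$, this proves (7). ∎

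### F. Proof of Proposition IV.3

Throughout the algorithm, $0\le\Psi\le2\mu\operatorname{tr}M$. Separating components and deleting profiles with $\psi<0$ do not decrease $\Psi$, so the threshold in step 4 gives the bound on the number of moves. Every retained profile has connected support and $\psi\ge0$. Hence the conclusions of Lemma III.2 hold at every pass.

At termination, repeat Appendix E using (11) and (12), which hold for every family. Each test vector $f$ has entries at most $2/\sqrt{m_{\min}}$, and $\beta\le2$. The levels fall into three ranges:

- Above the listed range, the move changes nothing, so $\Delta_p=0$.
- Within the range, $\Delta_p\le c_0\mu m_{\min}/r^3$.
- Below the range, $\Delta_p\le2\mu\operatorname{tr}M$.

Since $\gamma_1,\gamma_2\ge c/r$, every ratio $\beta$ used satisfies $\sum_{p:\,t_p\le t}t_p^2\le Crt^2$. Hence each remainder obeys $\mathcal R\le Cc_0/r^2$.

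For fixed $d$, inequalities (11) and (12) are used at most $d+2rd+10^6r^2$ times, so the remainders total at most $Cc_0$. Allowing for the square root leading to (19), the right sides of (21) and (22) increase by at most $C\sqrt{c_0}$. This is below $0.01$ for small enough $c_0$, so (7) holds. Theorem IV.2 follows from (7) as before. ∎

## References

[1] N. Xue and A. Chakrabortty, "Optimal control of large-scale networks using clustering based projections," arXiv:1609.05265, 2016.

[2] N. Xue and A. Chakrabortty, "Hierarchical $\mathcal H_2$ control of large-scale network dynamic systems," arXiv:1703.07393, 2017.

[3] J. H. Chow and P. V. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[4] X. Cheng and J. M. A. Scherpen, "Model reduction methods for complex network systems," *Annu. Rev. Control Robot. Auton. Syst.*, vol. 4, 2021.

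[5] J. R. Lee, S. Oveis Gharan, and L. Trevisan, "Multiway spectral partitioning and higher-order Cheeger inequalities," *J. ACM*, vol. 61, 2014.

[6] A. Louis, P. Raghavendra, P. Tetali, and S. Vempala, "Many sparse cuts via higher eigenvalues," in *Proc. STOC*, 2012.

[7] Y. Li, "A sharp higher-order Cheeger inequality," arXiv:2609.35369, 2026.

[8] S. Oveis Gharan and L. Trevisan, "Partitioning into expanders," in *Proc. SODA*, 2014.

[9] P. Vaněk, J. Mandel, and M. Brezina, "Algebraic multigrid by smoothed aggregation for second and fourth order elliptic problems," *Computing*, vol. 56, 1996.

[10] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: Good, bad and spectral," *J. ACM*, vol. 51, 2004.

[11] V. Maz'ya, *Sobolev Spaces*, 2nd ed. Springer, 2011.

[12] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[13] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, vol. 160, 2005.

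[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
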